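# The Adaptive Query Complexity of Detecting High-Dimensional Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether pairwise data arise from latent points in $\mathbb R^d$ has been studied when all pairs are observed, and when the observed pairs are fixed in advance. We determine, up to logarithmic factors, how many pairs must be inspected when they are chosen adaptively. For the spherical random geometric graph with edge density $p\le 1/2$ and dimension at least polylogarithmic in $1/p$, the answer is $\sqrt d/p^{3/2}$ for $d\le 1/p$, $d/p$ for $1/p\le d\le p^{-3}$, and $d^{2/3}/p^2$ for $d\ge p^{-3}$. Two rounds of queries always suffice. Adaptivity gives a polynomial saving in the middle regime and at most a polylogarithmic one in the last. For real-valued entries of a Wishart matrix, the adaptive query complexity is $d^{2/3}$, again up to logarithmic factors.

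## 1 INTRODUCTION

Many learning methods, from kernel machines to graph embeddings, presume that observed similarities are inner products of latent feature vectors. Whether such structure can be detected is a basic statistical question. Its standard model is the random geometric graph (RGG; Devroye et al., 2011). Each vertex receives an independent uniform point on the sphere in $\mathbb R^d$, and two vertices are adjacent if their inner product exceeds a threshold. The task is to distinguish this graph from an Erdős–Rényi graph of the same density $p$.

When all pairs among $n$ vertices are observed and $p$ is constant, the detection threshold is $d\asymp n^3$ (Bubeck et al., 2016). The same threshold separates a Wishart matrix from a matrix with independent Gaussian entries (Jiang and Li, 2015; Bubeck et al., 2016). For sparse graphs, the conjectured threshold is $(np)^3$ up to logarithms, with progress by Brennan et al. (2020) and Liu et al. (2022). We also recall a 2026 preprint of Du, Mao, Sun, Wu and Xu proving this conjecture for $d>n$, and we claim no priority on the fully observed problem.

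Similarities are often costly to obtain, so one would like to observe few of them. Brennan et al. (2021) analyzed Wishart matrices observed through a fixed mask. For RGGs, Bangachev and Bresler (2024) showed that low-degree polynomial tests need about $d^{2/3}/p^2$ pairs in the non-adaptive query model of Mardia et al. (2024).

These results do not cover a learner who chooses each pair after seeing the previous answers. Adaptive edge queries have been analyzed for finding subgraphs and planted cliques in graphs with independent edges (Conlon et al., 2019; Feige et al., 2020; Rácz and Schiffer, 2020). Adaptive lower bounds for Wishart matrices are known for matrix–vector queries (Braverman et al., 2020; Swartworth and Woodruff, 2023), but these rely on a rotational symmetry that entry queries lack. For detecting geometry, the only adaptive lower bound we know of uses the fact that $q$ queries touch at most $2q$ vertices. Even for $p=1/2$, this leaves the complexity anywhere between $d^{1/3}$ and $d^{2/3}$. We close this gap with the following **contributions**.

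(i) We determine the adaptive query complexity of RGG detection up to logarithmic factors, for dense and sparse graphs alike. The lower bound holds for computationally unbounded algorithms.

(ii) We prove a polynomial separation between adaptive and non-adaptive algorithms on sparse graphs.

(iii) We determine the adaptive complexity for real-valued Wishart entries up to logarithmic factors.

Section 2 fixes notation and Section 3 defines the models. Section 4 describes two tests, and Section 5 formalizes query complexity. The results appear in Section 6 and their proofs are outlined in Section 7. The appendices contain the complete proofs.

## 2 NOTATIONS

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm or the cardinality, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. If $w$ is uniform on the unit sphere of $\mathbb R^m$, the density of $\sqrt m\,w_1$ is $f_m$. Universal positive constants are denoted by $c,C$ and may change between occurrences.

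Throughout, $\ell=\ln(d/p)$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le\ell^CY$. A quantity is *polynomially bounded* if its absolute value is at most $e^{C\ell}$, and *negligible* if it is at most $e^{-c\ell^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously w.o.p.

## 3 LATENT GEOMETRY MODELS

### 3.1 Random Geometric Graphs

Let $x_1,x_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^d$. Set
$$u_i=\sqrt d\,x_i,\qquad Z_{ij}=\langle u_i,x_j\rangle,\qquad G_{ij}=\mathbf 1\{Z_{ij}\ge t\}\quad(i\ne j),$$
where $t$ is chosen so that $G_{ij}=1$ with probability $p$. This defines the geometric model $P$. Under the null model $Q$, the $G_{ij}$ are independent Bernoulli$(p)$ variables. Expectations are under $P$ unless stated otherwise.

**Assumption 1 (high dimension).** We have $0<p\le1/2$ and $d\ge\max\{C_0,\ell^{C_0}\}$, where $C_0$ is a sufficiently large universal constant.

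The constant $C_0$ is fixed last, and no other constant depends on it.

### 3.2 Wishart Matrices

In the real-valued problem, the entries under $P$ are $W_{ij}=\langle g_i,g_j\rangle/\sqrt d$ for $i\neq j$, with independent $g_i\sim\mathcal N(0,I_d)$. Under $Q$ they are independent standard normal variables, one for each unordered pair.

## 4 TESTS FOR GEOMETRY

We use two tests, both analyzed in Appendix A.5.

**Signed triangle test** (Bubeck et al., 2016). Query all pairs among $n=\lceil Cd^{1/3}/p\rceil$ vertices and threshold $\sum_{i<j<k}(G_{ij}-p)(G_{ik}-p)(G_{jk}-p)$. This uses $O(d^{2/3}/p^2)$ non-adaptive queries.

**Neighborhood test.** Let $n=\lceil C\sqrt{d/p}\rceil$. Query one vertex against $\lceil2n/p\rceil$ others and keep $n$ of its neighbors. Then query all pairs among these neighbors and threshold the number of edges. This uses $O(\sqrt d/p^{3/2}+d/p)$ queries in two rounds. Querying inside a neighborhood is the usual way to find a triangle adaptively (Conlon et al., 2019).

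## 5 QUERY COMPLEXITY

An *adaptive algorithm* repeatedly chooses a pair of distinct vertices, based on earlier answers and its own randomness, and receives the corresponding entry. It is *non-adaptive* if the pairs do not depend on the answers. It *succeeds* if its error probabilities under $P$ and $Q$ sum to at most $1/3$. We write $q_{\rm ad}(d,p)$ and $q_{\rm na}(d,p)$ for the least worst-case number of queries of a successful adaptive and non-adaptive algorithm, and $q_{\rm W}(d)$ for the adaptive complexity of the Wishart problem.

Fix a deterministic algorithm that never repeats a query. Let $\mathcal T_r$ be its transcript after $r$ queries, and let $\{i_r,j_r\}$ be its $r$-th query. In the graph problem, define the *bias*
$$\beta_r=p^{-1}P(G_{i_rj_r}=1\mid\mathcal T_{r-1})-1 .$$
Quantities indexed by $r$ are zero after the algorithm halts. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the transcript law under $P$ from that under $Q$. The chain rule and the bound of KL by the $\chi^2$-divergence give
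$$\mathrm{KL}\le 2p\sum_r\mathbb E\beta_r^2.\tag{1}$$
If $\mathrm{KL}\le1/2$, then Pinsker's inequality shows that the errors sum to at least $1/2$. By fixing the random seed, such a bound for all deterministic algorithms also rules out randomized ones.

## 6 RESULTS

### 6.1 Random Geometric Graphs

Define
$$q_*(d,p)=\begin{cases}\sqrt d/p^{3/2},& d\le 1/p,\\ d/p,&1/p\le d\le p^{-3},\\ d^{2/3}/p^2,& d\ge p^{-3}.\end{cases}$$

**Theorem 1 (adaptive query complexity).** Under Assumption 1,
$$\ell^{-C}q_*(d,p)\le q_{\rm ad}(d,p)\le Cq_*(d,p).$$
The upper bound is attained in two rounds, and non-adaptively if $d\ge p^{-3}$.

**Remark 1.**

(i) With $q$ queries to an Erdős–Rényi graph, the better of the two tests uncovers on the order of
$$\Delta(q)=\begin{cases}p^3q^2,&q\le p^{-2},\\ pq,&p^{-2}\le q\le p^{-4},\\ p^3q^{3/2},&q\ge p^{-4}\end{cases}$$
triangles, and $\Delta(q_*)=d$. Detecting geometry therefore costs about as much as collecting $d$ triangles in this way.

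(ii) The lower bound holds for any number of vertices. The upper bound uses $O(q_*)$ of them.

For sparse graphs, the second round cannot be avoided.

**Theorem 2 (adaptivity gap).** Under Assumption 1, if $1/p\le d\le p^{-3}$, then
$$q_{\rm na}(d,p)\ge\ell^{-C}(dp^3)^{-1/5}\,q_*(d,p).$$

For example, at $p=1/d$, two rounds need $O(d^2)$ queries, whereas one round needs $d^{12/5}/\ell^C$.

### 6.2 Wishart Matrices

**Theorem 3 (adaptive entry queries).** For all sufficiently large $d$,
$$d^{2/3}/\ln^Cd\le q_{\rm W}(d)\le Cd^{2/3}.$$

**Remark 2.** We do not determine the exact logarithmic factors, and we do not claim that Theorem 2 is tight.

## 7 PROOF SKETCHES

The lower bounds start from (1). An edge-by-edge decomposition of this kind was used by Brennan et al. (2020). Conditioning on the latent vectors of other vertices, as we do below, appears in Liu et al. (2022).

### 7.1 Proof Sketch for Theorem 1

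**Balancing.** Any algorithm with $q$ queries can be simulated by a *balanced* one. A balanced algorithm makes at most $3q$ queries, and each query has an endpoint $i_r$, its *owner*, that appeared in at most $4\sqrt q$ earlier queries.

Call a pair *near* if $Z_{ij}\ge t-2/\ell$. Let $n_r,n_r'$ count the earlier queries involving $i_r,j_r$, and let $a_r,a_r'$ count the near pairs among them. Let $c_r$ count the vertices $k$ for which $\{i_r,k\}$ and $\{j_r,k\}$ were both queried earlier and are both near. Finally, put
$$D=1+p\sqrt q,\qquad m_*=\frac{d}{p\ell^{12}},\qquad\kappa=\frac{\varphi(t)}{\bar\Phi(t)},\qquad\mu_r=\mathbb E[Z_{i_rj_r}\mid\mathcal T_{r-1}].$$
Both lemmas below concern a balanced algorithm with $p\sqrt q\le d^{1/3}$, under Assumption 1.

**Linearizing the bias.** Given the other latent vectors, $u_{i_r}$ is constrained by as many as $4\sqrt q$ half-spaces, which can be far more than $d$. We additionally condition on the component of $u_{i_r}$ outside a small subspace that contains $x_{j_r}$. This component determines all answers except those of near pairs, and for these few pairs we reveal the exact inner product. What remains hidden is exactly uniform on a sphere.

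**Lemma 1 (one hidden vector).** W.o.p., for all $r$,
$$\beta_r=\kappa\mu_r+\tilde O(D/d),\qquad \mu_r^2\lesssim \mathbb E[a_r\mid\mathcal T_{r-1}]/d+d^{-2}.$$

**Controlling the mean.** The inner product is a sum over blocks of coordinates. We can therefore hide one block of both endpoints at a time. The conditional mean of each summand is a bilinear form whose main contribution comes from common near neighbors.

**Lemma 2 (two hidden vectors).** W.o.p., for all $r$ with $n'_r\le m_*$,
$$\mu_r^2\lesssim \mathbb E\Big[\frac{c_r}{d}+\frac{a_r^2a_r'}{d^2}\,\Big|\,\mathcal T_{r-1}\Big]+d^{-2}.$$

**Summing over queries.** A counting argument gives $\sum_rc_r\lesssim q(1+pD)$, and hence $\mathrm{KL}\lesssim\Delta(q)/d$ for $q\ge p^{-2}$. For smaller $q$, we also show that a vertex with no discovered edge carries a reduced bias.

### 7.2 Proof Sketch for Theorems 2 and 3

A non-adaptive algorithm cannot aim its queries at pairs with common neighbors, so $\mathbb Ec_r\lesssim p^2n_r$. Inserting this in the two lemmas yields Theorem 2. In the Wishart problem, each answer is already an exact linear measurement, and the bilinear estimate behind Lemma 2 applies directly.

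## A PROOFS

Appendix A.1 collects common preliminaries. Lemmas 1 and 2 are proved in A.2 and A.3, Theorem 1 in A.4 and A.5, and Theorems 2 and 3 in A.6 and A.7.

### A.1 Preliminaries

**Reduction to balanced algorithms.** Untouched vertices are exchangeable in both models. We may thus assume that an algorithm with $q$ queries uses only vertices in $[N]$, where $N=2q$.

Declare a vertex *heavy* once it has appeared in $\lceil\sqrt q\rceil$ of the original queries. At that moment, query it against all previously heavy vertices, and let it own these extra queries. If two vertices reach the count together, declare them heavy one after the other. Skip any query that has already been answered.

There are at most $2\sqrt q$ heavy vertices, and hence at most $2q$ extra queries. An original query that is not skipped has an endpoint that is not yet heavy, which we take as its owner. Every owner has appeared in at most $\lceil\sqrt q\rceil+2\sqrt q\le4\sqrt q$ earlier queries. The reduction preserves non-adaptivity. Since the queried pairs are distinct and the final query counts of the vertices sum to at most $6q$,
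$$\sum_r n_rn_r'\le36q^2.\tag{A.1}$$

**Blocks and regularity.** Let $B=\lceil\ell^5\rceil$ and $s=\lfloor d/\ell^{10}\rfloor$. Split the coordinates into $B$ blocks whose sizes differ by at most one. Let $U_b$ be the coordinate subspace of block $b$, and let $\Pi_b=\Pi_{U_b}$.

A family of unit vectors is *regular* if, for all $b$, all $k\ne l$ and all $s$-sparse $\lambda$,
$$|\langle x_k,x_l\rangle|\le\frac\ell{\sqrt d},\qquad|\langle\Pi_bx_k,\Pi_bx_l\rangle|\le\frac\ell{\sqrt d},\qquad\Big|B\big|\Pi_b{\textstyle\sum_k}\lambda_kx_k\big|^2-|\lambda|^2\Big|\le\frac{|\lambda|^2}\ell.\tag{A.2}$$
Averaging over $b$ shows that $|\sum_k\lambda_kx_k|^2$ also lies within $(1\pm1/\ell)|\lambda|^2$. By Lemma B.2, $(x_k)_{k\in[N]}$ is regular w.o.p., and then so are its subfamilies.

**Exceptional events.** There are polynomially many triples $(i,j,r)$, so it suffices to argue on the event $(i_r,j_r)=(i,j)$ for a fixed triple. If polynomially bounded variables satisfy $X\le Y$ w.o.p., then Markov's inequality shows that their conditional expectations satisfy the same inequality w.o.p., up to a negligible error. We use both facts without further comment.

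### A.2 Proof of Lemma 1

We work slightly more generally, for later use. Fix any deterministic algorithm, vertices $i\neq j$, and a block $b$. Let $\mathcal E$ be an event determined by $\mathcal T_{r-1}$ on which $\{i,j\}$ has not been queried and $i$ has appeared in at most $\sqrt d/p$ queries. Put $T=\mathcal T_{r-1}$ on $\mathcal E$, and $T=\bot$ otherwise.

Condition on a regular family $(x_k)_{k\ne i}$, and let $U=U_b+\operatorname{span}(x_j)$.

**Simulation.** Reveal $u_i-\Pi_Uu_i$. The hidden component $\Pi_Uu_i$ is then uniform on a sphere in $U$. Run the algorithm for $r-1$ queries, answering them as follows.

- A query not involving $i$ is answered truthfully.
- A query $\{i,k\}$ with $k\ne j$ is answered $0$ if $\langle u_i-\Pi_Uu_i,x_k\rangle<t-1/\ell$. Otherwise we *probe* $k$, that is, we reveal $\langle u_i,\Pi_Ux_k\rangle$, and we answer truthfully.
- The simulation aborts if $\{i,j\}$ is asked or an $(s+1)$-th probe is needed.

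Let $\mathcal G$ be the $\sigma$-field generated by $(x_k)_{k\neq i}$ and everything revealed. Let $\hat T$ be the simulated transcript if the simulation finishes and this transcript lies in $\mathcal E$, and let $\hat T=\bot$ otherwise. Then $\hat T$ is $\mathcal G$-measurable.

The space $U$ is the orthogonal sum of $U_b$ and the line through $x_j-\Pi_bx_j$, a vector of norm at least $1/2$. By (A.2), for $k\ne i,j$,
$$|\Pi_Ux_k|^2\le 2/B+16\ell^2/d\le3/B.$$
Theorem C.1 now gives $|\langle u_i,\Pi_Ux_k\rangle|\le1/\ell$ for all these $k$, w.o.p. On this event all simulated answers are correct, and every probed $k$ is near $i$. By Lemma B.3(ii), w.o.p. the simulation does not abort on $\mathcal E$. Thus $\hat T=T$ w.o.p.

**Conditional law of $Z_{ij}$.** Let $A$ be the set of probed vertices, $V=\operatorname{span}\{\Pi_Ux_k:k\in A\}$, and $m=\dim U-|A|$. Lemma B.4 applies with $y_k=\Pi_Ux_k$, by (A.2) and $U\supseteq U_b$. Since $x_j\in U$, part (i) of that lemma shows that, given $\mathcal G$,
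$$Z_{ij}\overset{\rm law}=S+\sigma Y,\qquad Y\sim f_m,$$
where
$$S=\langle\Pi_Vu_i,x_j\rangle,\qquad\sigma^2=\big(1-|\Pi_Vx_j|^2\big)\frac{|\Pi_Uu_i|^2-|\Pi_Vu_i|^2}{m}.$$
We have $\langle\Pi_Ux_k,x_j\rangle=\langle x_k,x_j\rangle$. Hence Lemma B.4(i) and (ii) give, w.o.p.,
$$|\Pi_Vu_i|^2\lesssim|A|,\qquad S^2+|\Pi_Vx_j|^2\lesssim|A|/d.\tag{A.3}$$

Define $\varepsilon_b=B|\Pi_bu_i|^2/d-1$. Writing $x_i$ as a normalized Gaussian vector, Theorem C.2 gives $\varepsilon_b=\tilde O(d^{-1/2})$ w.o.p. Theorem C.1 gives $|\Pi_Uu_i|^2=|\Pi_bu_i|^2+\tilde O(1)$ w.o.p. Moreover, $|A|\lesssim\sqrt d$ w.o.p. on $\mathcal E$. It follows that
$$\sigma^2=1+\varepsilon_b+\tilde O\Big(\frac{1+|A|}d\Big),\qquad\frac{t-S}\sigma=t-S-\frac{t\varepsilon_b}2+\tilde O\Big(\frac{1+|A|}d\Big).$$
With $\psi_{ij}=G_{ij}/p-1$, Lemma B.1 yields, w.o.p. on $\mathcal E$,
$$\mathbb E[\psi_{ij}\mid\mathcal G]=\kappa S+\frac{\kappa t}2\varepsilon_b+\tilde O\Big(\frac{1+|A|}d\Big).\tag{A.4}$$

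**Removing the extra information.** Now take a balanced algorithm and $\mathcal E=\{(i_r,j_r)=(i,j)\}$. W.o.p. on $\mathcal E$, we have $|A|\le a_r\lesssim D$. Note that $S=\mathbb E[Z_{ij}\mid\mathcal G]$. Apply Lemma B.5 to $\psi_{ij}$ and to $Z_{ij}$. Together with (A.4), this gives, w.o.p. on $\mathcal E$,
$$\beta_r=\kappa\mu_r+\frac{\kappa t}2\mathbb E[\varepsilon_b\mid\mathcal T_{r-1}]+\tilde O(D/d).$$
This holds for every $b$, and $\sum_b\varepsilon_b=0$ because $|u_i|^2=d$. Averaging over $b$ proves the first claim. The second follows from (A.3) and Jensen's inequality, since $\mu_r-\mathbb E[S\mid\mathcal T_{r-1}]$ is negligible w.o.p. on $\mathcal E$. ∎

### A.3 Proof of Lemma 2

Let $\mathcal E=\{(i_r,j_r)=(i,j),\ n'_r\le m_*\}$, and define $T$ as before. Fix $b$ and condition on a regular family $(x_k)_{k\ne i,j}$. Reveal $u_i-\Pi_bu_i$ and $u_j-\Pi_bu_j$. The hidden components are independent and uniform on spheres in $U_b$.

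Run the simulation of A.2 with $U=U_b$, now treating queries at $j$ in the same way as queries at $i$. As before, w.o.p. all answers are correct and only near pairs are probed. Since $n_r,n'_r\le m_*$ on $\mathcal E$, Lemma B.3(ii) again gives $\hat T=T$ w.o.p.

Let $A,A'$ be the probed sets at $i,j$, and let $V,V'$ be the corresponding spans. By (A.2), the unit vectors $y_k=\Pi_bx_k/|\Pi_bx_k|$ satisfy the hypotheses of Lemma B.4(iii). W.o.p. on $\mathcal E$,
$$\mathbb E\big[\langle\Pi_bu_i,\Pi_bu_j\rangle\mid\mathcal G\big]^2\overset{(a)}=\langle\Pi_Vu_i,\Pi_{V'}u_j\rangle^2\overset{(b)}\lesssim|A\cap A'|+\frac{|A|^2|A'|}d\overset{(c)}\le c_r+\frac{a_r^2a_r'}d .$$
Here (a) is Lemma B.4(i). Step (b) is Lemma B.4(iii), which applies because $|A|^3\lesssim D^3\le8d$. Step (c) holds because probed pairs are queried and near.

Finally, $Z_{ij}=d^{-1/2}\sum_b\langle\Pi_bu_i,\Pi_bu_j\rangle$ and $B\lesssim1$. Applying Lemma B.5 and Jensen's inequality to each summand completes the proof. ∎

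### A.4 Proof of Theorem 1: Lower Bound

Let $q=\lfloor\ell^{-C_1}q_*\rfloor$, where $C_1\ge13$ is a large universal constant. The function $\Delta(q)/q$ is nondecreasing, and $\sqrt d/p\le q_*\le d^{2/3}/p^2$. Therefore
$$\Delta(q)\le d\ell^{-C_1},\qquad q\ge1/p,\qquad p\sqrt q\le d^{1/3}.$$
We show that every balanced algorithm has $\mathrm{KL}\lesssim\Delta(q)/d$, with a hidden exponent independent of $C_1$. For large $C_1$, this gives $\mathrm{KL}\le1/2$.

**Case 1: $q\ge p^{-2}$.** Here $\Delta(q)=\max\{pq,p^3q^{3/2}\}$, so $n'_r\le3q\le m_*$ for all $r$. Lemmas 1 and 2 give
$$\sum_r\mathbb E\beta_r^2\lesssim\mathbb E\sum_r\Big(\frac{c_r}d+\frac{a_r^2a'_r}{d^2}\Big)+\frac{qD^2}{d^2}.\tag{A.5}$$

To bound the first sum, fix a vertex $i$. List its query partners in order, up to the last query it owns, and mark those that are near $i$. W.o.p. there are $\tilde O(D)$ marks, by Lemma B.3(ii). If $i_r=i$, then $c_r$ is at most the number of marked predecessors of $j_r$ that are near $j_r$. The lists have total length at most $6q$, so Lemma B.3(iii) gives, w.o.p.,
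$$\sum_rc_r\lesssim q(1+pD).$$

For the second sum, Lemma B.3(ii) gives $a_r^2\lesssim1+Dpn_r$ and $a'_r\lesssim1+pn'_r$. By (A.1) and $p^2q\le D^2$, w.o.p.,
$$\sum_ra_r^2a'_r\lesssim qD^2+pq^2+Dp^2q^2\lesssim q(D^3+pq)\lesssim qd.$$
Substituting both estimates into (A.5) and (1) yields $\mathrm{KL}\lesssim pq(1+pD)/d\lesssim\Delta(q)/d$.

**Case 2: $1/p\le q<p^{-2}$.** Now $D\le2$, so Lemma 1 gives $|\beta_r|\lesssim d^{-1/2}$ w.o.p.

Call a vertex *blank* if it has so far appeared in at most $1/(2p)$ queries, all answered $0$. Give a blank vertex the weight $\omega_i=p\times(\text{its number of queries so far})$. Give every other vertex the weight $\omega_i=1$. We claim that, with the weights taken just before query $r$, w.o.p.,
$$|\beta_r|\lesssim\omega_{i_r}\omega_{j_r}d^{-1/2}+\text{negligible}.\tag{A.6}$$

For a set $M\subseteq[N]\setminus\{i,j\}$ with $|M|\le1/(2p)$, let $K_M=\{u:\langle u,x_k\rangle<t\text{ for all }k\in M\}$. Given the other latent vectors, $u_i\notin K_M$ has probability at most $p|M|\le1/2$.

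Apply A.2 to the algorithm that queries $\{i,k\}$ for all $k\in M$. By (A.3) and (A.4), $|\mathbb E[\psi_{ij}\mid\mathcal G]|\lesssim d^{-1/2}$ w.o.p. Lemma B.5 then shows that, for every regular $(x_k)_{k\ne i}$,
$$\big|\mathbb E_{u_i}[\psi_{ij}\mathbf 1\{u_i\notin K_M\}]\big|\lesssim p|M|d^{-1/2}.\tag{A.7}$$
We also use that $\psi_{ij}$ has mean zero in each of $u_i,u_j$ separately. There are three possibilities for the endpoints of query $r$.

- *Neither is blank.* Then (A.6) is already proved.
- *Exactly one is blank.* Call it $i$, regardless of ownership, and condition on $(x_k)_{k\ne i}$. At most one transcript of this type is possible, namely the one obtained by answering $0$ to every query at $i$. It occurs exactly when $u_i\in K_M$, where $M$ is the set of partners of $i$ in that transcript. Since $\mathbb E_{u_i}[\psi_{ij}\mathbf 1\{u_i\in K_M\}]=-\mathbb E_{u_i}[\psi_{ij}\mathbf 1\{u_i\notin K_M\}]$, (A.7) bounds the conditional mean of $\psi_{ij}$ by $\tilde O(\omega_id^{-1/2})$.
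- *Both are blank.* Condition on $(x_k)_{k\ne i,j}$. Again at most one such transcript is possible. It occurs exactly when $u_i\in K_M$ and $u_j\in K_{M'}$, an event of probability at least $1/4$. We have
$$\mathbb E_{u_i,u_j}[\psi_{ij}\mathbf 1\{u_i\in K_M,u_j\in K_{M'}\}]=\mathbb E_{u_i,u_j}[\psi_{ij}\mathbf 1\{u_i\notin K_M,u_j\notin K_{M'}\}].$$
Integrating (A.7) over $u_j\notin K_{M'}$ bounds this by $\tilde O(\omega_i\omega_jd^{-1/2})$. Irregular families contribute an error of negligible mean.

Averaging over the conditioned vectors, given the transcript, proves (A.6).

The weights are nondecreasing in time and at most $1$. Their final sum is at most $2X+12pq$, where $X$ is the number of edges found. W.o.p., every conditional edge probability $p(1+\beta_r)$ is at most $2p$. Thus $X$ agrees w.o.p. with a variable dominated by a Binomial$(3q,2p)$, and $\mathbb EX^2\lesssim(pq)^2$. As no pair is queried twice, (1) and (A.6) give
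$$\mathrm{KL}\lesssim\frac pd\,\mathbb E(2X+12pq)^2\lesssim\frac{p^3q^2}d=\frac{\Delta(q)}d.\qquad∎$$

### A.5 Proof of Theorem 1: Upper Bound

Consider three vertices $0,1,2$. Given $Z_{01}=y$ and $Z_{02}=z$,
$$Z_{12}\overset{\rm law}=\frac{yz}{\sqrt d}+\sqrt{\frac{d(1-y^2/d)(1-z^2/d)}{d-1}}\;Y,\qquad Y\sim f_{d-1}.$$
For $|y|,|z|\le\ell$, Lemma B.1 shows that $G_{12}=1$ with conditional probability $p(1+\kappa yz/\sqrt d+\tilde O(1/d))$. Averaging over $z\ge t$ gives, whenever $|Z_{01}|\le\ell$,
$$P(G_{12}=1\mid x_0,x_1,G_{02}=1)=p\big(1+\kappa^2Z_{01}/\sqrt d+\tilde O(1/d)\big).\tag{A.8}$$
Averaging once more gives $P(G_{12}=1\mid G_{01}=G_{02}=1)=p(1+\gamma)$, where
$$\gamma=\kappa^3/\sqrt d+\tilde O(1/d)\in\big[1/(4\sqrt d),\,1\big].$$

**Neighborhood test.** In both models the first-round answers are independent Bernoulli$(p)$ variables. They contain $n$ edges except with probability at most $2/n$. Let $X$ count the edges among the $n$ neighbors.

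Under $Q$, $X$ has mean $\binom n2p$ and variance at most $n^2p$. Under $P$, we may fix $x_0$, and the neighbors are independent and uniform on its cap. The mean of $X$ is then larger by $\binom n2p\gamma$. Disjoint pairs are independent, and by (A.8), pairs sharing a vertex have covariance $\tilde O(p^2/d)$. So the variance is at most $n^2p+\tilde O(n^3p^2/d)$.

In either model, the variance divided by the squared difference of means is $O(d/(pn^2))+\tilde O(1/n)$. By Chebyshev's inequality, thresholding midway between the means succeeds for $n=\lceil C\sqrt{d/p}\rceil$.

**Signed triangle test.** Under $Q$, the statistic has mean $0$ and variance at most $n^3p^3$. Under $P$, any two edges are independent, so the mean is $\binom n3p^3\gamma$. The variance under $P$ has three kinds of terms.

- Triangles sharing at most one vertex are independent, by rotation invariance.
- Each summand has second moment at most $9p^3$, since $(G_{ij}-p)^2\le G_{ij}+p$.
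- By (A.8), $\mathbb E[(G_{02}-p)(G_{12}-p)\mid x_0,x_1]=\tilde O(p^2/\sqrt d)$ w.o.p. Hence two triangles sharing an edge have covariance $\tilde O(p^5/d)$.

The variance divided by the squared difference of means is thus $O(d/(np)^3)+\tilde O(1/(n^2p))$. The test succeeds for $n=\lceil Cd^{1/3}/p\rceil$.

Use the first test for $d<p^{-3}$ and the second otherwise. ∎

### A.6 Proof of Theorem 2

Let $q=\lfloor\ell^{-C_1}d^{4/5}p^{-8/5}\rfloor$. For $1/p\le d\le p^{-3}$, we have
$$p^{-2}\le q\le\ell^{-C_1}d^{2/3}p^{-2},\qquad D\le2p\sqrt q.$$
Consider a balanced non-adaptive algorithm. Its query list is fixed. Given $x_k$, the events that $k$ is near $i$ and near $j$ are independent, and each has probability $\tilde O(p)$. Therefore
$$\mathbb Ea_r\lesssim pn_r,\qquad\mathbb Ec_r\lesssim p^2n_r.$$

If $n'_r\le m_*$, then $a_r^2a'_r\lesssim Da_r(1+pn'_r)$ w.o.p., and we bound $\mu_r$ by Lemma 2. If $n'_r>m_*$, then $1/d\lesssim pn'_r/d^2$, and we bound $\mu_r$ by Lemma 1. In both cases,
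$$\mathbb E\beta_r^2\lesssim\frac{p^2n_r}d+\frac{D^2+Dp^2n_rn'_r}{d^2}.$$
By (1) and (A.1),
$$\mathrm{KL}\lesssim\frac{p^3q^{3/2}}d+\frac{p^4q^{5/2}}{d^2}\le2\ell^{-C_1}.$$
For large $C_1$ the algorithm fails. Since $d^{4/5}p^{-8/5}=(dp^3)^{-1/5}d/p$, the theorem follows. ∎

### A.7 Proof of Theorem 3

The signs of the entries form the graph problem with $p=1/2$, which gives the upper bound.

For the lower bound, let $\ell=\ln(2d)$ and $q=\lfloor\ell^{-C_1}d^{2/3}\rfloor$, so that $3q\le s$. Consider a balanced algorithm and the event $(i_r,j_r)=(i,j)$. The directions $y_k=g_k/|g_k|$ are regular w.o.p., and $|g_k|^2/d=1+\tilde O(d^{-1/2})$. Given $g_k$, the query $\{i,k\}$ is a probe of $g_i$ along $y_k$. Let $V,V'$ be the spans of the earlier query partners of $i,j$.

By Lemma B.4(i), given $(g_k)_{k\ne i}$ and $\mathcal T_{r-1}$, the entry $W_{ij}$ has law $\mathcal N(S,\sigma^2)$ with
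$$S=\langle\Pi_Vg_i,g_j\rangle/\sqrt d,\qquad\sigma^2=|g_j-\Pi_Vg_j|^2/d.$$
By Lemma B.4(ii), we have $S^2+|\sigma^2-1|\lesssim d^{-1/2}$ on an event $\mathcal H$ that holds w.o.p. Conditioning on $(g_k)_{k\ne i,j}$ instead, Lemma B.4(i) and (iii) give, w.o.p.,
$$\mathbb E[W_{ij}\mid(g_k)_{k\ne i,j},\mathcal T_{r-1}]^2=\frac{\langle\Pi_Vg_i,\Pi_{V'}g_j\rangle^2}d\lesssim\frac{\sqrt q+q^2/d}d\lesssim\frac{\sqrt q}d.\tag{A.9}$$

The variables here are unbounded, so we check the exceptional events directly. Both $|S|$ and the conditional mean in (A.9) are at most $\max_k|g_k|^2/\sqrt d$ in absolute value. Also, $d\sigma^2$ lies between $|g_j|^2$ and the squared distance from $g_j$ to the span of the other $N-1$ vectors, which is $\chi^2_{d-N+1}$-distributed. Thus $S^2$, $\sigma^2$, $\ln\sigma^2$ and the left side of (A.9) have polynomially bounded second moments. By the Cauchy–Schwarz inequality, exceptional events contribute negligibly to their expectations.

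The likelihood ratio of $\mathcal N(S,\sigma^2)$ to $\mathcal N(0,1)$ is a smooth function of $(S,\sigma^2)\in[-1,1]\times[1/2,3/2]$ with values in $L^2(\varphi)$. By Taylor's theorem, it equals $z\mapsto1+Sz$ up to an $L^2(\varphi)$ error of $O(S^2+|\sigma^2-1|)$.

Split the conditional law of $W_{ij}$ according to $\mathcal H$. Use convexity of KL, and bound the part on $\mathcal H$ by its $\chi^2$-divergence. This gives
$$\mathrm{KL}\big(\mathrm{law}(W_{ij}\mid\mathcal T_{r-1})\,\big\|\,\mathcal N(0,1)\big)\lesssim\mathbb E[S\mid\mathcal T_{r-1},\mathcal H]^2+\frac1d+\mathbb E\big[\mathbf 1_{\mathcal H^c}(S^2+\sigma^2-1-\ln\sigma^2)\mid\mathcal T_{r-1}\big].$$
The last term has negligible mean. Furthermore, $\mathbb E[S\mid\mathcal T_{r-1},\mathcal H]$ differs from $\mathbb E[W_{ij}\mid\mathcal T_{r-1}]$ by at most $\mathbb E[(1+|S|)\mathbf 1_{\mathcal H^c}\mid\mathcal T_{r-1}]$, which is negligible in mean square. By (A.9) and Jensen's inequality, each query contributes $\tilde O(\sqrt q/d)$ to the chain rule. Hence $\mathrm{KL}\lesssim q^{3/2}/d$, which gives $\mathrm{KL}\le1/2$ for large $C_1$. ∎

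## B AUXILIARY RESULTS

Assumption 1 holds throughout this appendix, $N$ is polynomially bounded, and $B,s$ are as in A.1.

**Lemma B.1 (tail expansion).** We have $0\le t\le\sqrt{2\ell}$, $\sqrt{2/\pi}\le\kappa\le1+t$, $e^{-t^2/2}\le C\sqrt\ell\,p$, and $\mathbb E[Z_{12}\mid Z_{12}\ge t]=\kappa+\tilde O(1/d)$. If $Y\sim f_m$ with $m\ge d/(2B)$, and $|h|\le1/\ell$, then
$$P(Y\ge t+h)=p\big(1-\kappa h+\tilde O(h^2+1/d)\big).$$

*Proof.* Theorem C.1 gives $p\le e^{-t^2/2}$, and $p\le 1/2$ gives $t\ge0$. The bounds on $\kappa$ are the usual Mills ratio bounds.

On $[-\ell,\ell]$ we have $f_m=\varphi\cdot(1+\tilde O(1/d))$. Outside this interval, the masses and first absolute moments of both densities are negligible, whereas $\bar\Phi(t+h)\ge e^{-C\ell}$. Hence $P(Y\ge t+h)=\bar\Phi(t+h)(1+\tilde O(1/d))$, and in particular $p=\bar\Phi(t)(1+\tilde O(1/d))$. This gives the bound on $e^{-t^2/2}$, and the same comparison gives the conditional mean. Finally, expand $\bar\Phi$ at $t$, using $|\varphi'(y)|\lesssim\bar\Phi(t)$ for $|y-t|\le1/\ell$. ∎

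**Lemma B.2 (regularity).** The family $(x_k)_{k\in[N]}$ is regular w.o.p.

*Proof.* The first two conditions of (A.2) follow from Theorem C.1 after conditioning on $x_l$.

For the third, write $x_k=g_k/|g_k|$ with standard Gaussian $g_k$. Apply Theorem C.2 with $y=\sqrt{d/B}/(20\ell)$ to each block and each set of at most $s$ columns. Each application fails with probability at most $2e^{-cd/\ell^7}$, and there are at most $e^{Cd/\ell^9}$ applications. So w.o.p. all these singular values lie within $\sqrt{d/B}\,(1\pm1/(10\ell))$. Also, $|g_k|^2=d(1+\tilde O(d^{-1/2}))$ w.o.p. Together these give the claim. ∎

**Lemma B.3 (counting near pairs).**

(i) Let $J$ be a set of at most $s$ vertices with $i\notin J$. Given a regular $(x_k)_{k\in J}$, the probability that all $k\in J$ are near $i$ is at most $(\ell p)^{|J|}$.

(ii) Fix a deterministic algorithm, a vertex $i$, and $m\le m_*$. Given a regular $(x_k)_{k\ne i}$, w.o.p. fewer than $h=\lceil\ell^2+12\ell pm\rceil$ of the first $m$ queries involving $i$ are near. Moreover, $h\le s$.

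(iii) W.o.p., the following holds for every $a\le s$ and every sequence of $n$ distinct vertices of which at most $a$ are marked. At most $2n(a\ell p+\ell^2)$ near pairs consist of a marked vertex and a later vertex of the sequence.

*Proof.* (i) The event implies $\langle u_i,\sum_{k\in J}x_k\rangle\ge|J|(t-2/\ell)$, and $|\sum_{k\in J}x_k|^2\le(1+1/\ell)|J|$. By Theorem C.1 and Lemma B.1, its probability is at most
$$\exp\Big(-\frac{|J|(t-2/\ell)_+^2}{2(1+1/\ell)}\Big)\le\big(Ce^{-t^2/2}\big)^{|J|}\le(\ell p)^{|J|}.$$

(ii) Suppose that $h$ of these queries are near. Record the positions and answers of the first $h$ near ones. All other queries at $i$ up to that point were answered $0$. Since $(x_k)_{k\ne i}$ is fixed, the record determines the run up to that point, and hence the set $J$ of the $h$ partners. There are at most $\binom mh2^h$ records. By (i), the total probability is at most $(2em\ell p/h)^h\le2^{-h}$, which is negligible. The bound $h\le s$ follows from the definition of $m_*$.

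(iii) Fix the sequence and its marks, and expose the latent vectors in order. Let $X_l$ be the number of marked predecessors near the $l$-th vertex, and set $X_l=0$ if the predecessors are not regular. Expanding $2^{X_l}$ as a sum over subsets, (i) gives $\mathbb E[2^{X_l}\mid\text{past}]\le(1+\ell p)^a$. By Markov's inequality,
$$P\Big(\sum_lX_l>2n(a\ell p+\ell^2)\Big)\le e^{-n\ell^2}.$$
Take a union bound over $a$, $n$ and the at most $(2N)^n$ marked sequences, and apply Lemma B.2. ∎

For the next lemma, let $U$ be a Euclidean space of dimension at least $s+d/(2B)$. Let $u,u'\in U$ be independent, each either standard Gaussian or uniform on a centered sphere of radius at most $\sqrt d$. Fix at most $N$ vectors $y_k\in U$ such that $|\lambda|^2\lesssim|\sum_k\lambda_ky_k|^2$ for all $s$-sparse $\lambda$.

A *probe* observes $\langle u,y_k\rangle$ or $\langle u',y_k\rangle$. Consider a deterministic adaptive strategy that makes at most $s$ distinct probes of each vector. At any stage, let $A,A'$ be the probed index sets, and let $V,V'$ be the spans of the corresponding $y_k$.

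**Lemma B.4 (adaptive linear measurements).**

(i) Given the outcomes so far, $u-\Pi_Vu$ and $u'-\Pi_{V'}u'$ are independent. Each is standard Gaussian, respectively uniform on a centered sphere, in the orthogonal complement of its probed span. W.o.p., $|\Pi_Vu|^2\lesssim|A|$ at every stage.

(ii) Fix $v\in U$. W.o.p., at every stage at which $|\langle v,y_k\rangle|\lesssim d^{-1/2}$ for all $k\in A$,
$$|\Pi_Vv|^2+\langle\Pi_Vu,v\rangle^2\lesssim|A|/d.$$

(iii) Suppose that the $y_k$ are unit vectors with $|\langle y_k,y_l\rangle|\lesssim d^{-1/2}$ for $k\ne l$. W.o.p., at every stage with $|A|^3\lesssim d$,
$$\langle\Pi_Vu,\Pi_{V'}u'\rangle^2\lesssim|A\cap A'|+|A|^2|A'|/d.$$

*Proof.* Apply the Gram–Schmidt procedure to $(y_k)_{k\in A}$ in the order of probing, obtaining $(e_k)_{k\in A}$. Let $w_k=\langle u,e_k\rangle$, and define $e'_k,w'_k$ likewise for $u'$.

(i) The direction $e_k$ is determined by earlier outcomes, and the probe is equivalent to observing $w_k$. Conditioning a standard Gaussian or spherically uniform vector on one coordinate leaves a vector of the same type in the orthogonal complement. The first claim follows by induction. In particular, each $w_k$ and $w'_k$ is conditionally symmetric. By Theorem C.1 or the Gaussian tail bound, all of them are $\tilde O(1)$ w.o.p. This gives the bound on $|\Pi_Vu|^2$.

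(ii) For every vector $v$, the hypothesis on the $y_k$ gives
$$|\Pi_Vv|^2=\sup_{\lambda\ne0}\frac{\langle v,\sum_{k\in A}\lambda_ky_k\rangle^2}{|\sum_{k\in A}\lambda_ky_k|^2}\lesssim\sum_{k\in A}\langle v,y_k\rangle^2.\tag{B.1}$$
This bounds the first term. Next, $\langle\Pi_Vu,v\rangle=\sum_{k\in A}\langle v,e_k\rangle w_k$ has conditionally symmetric increments. W.o.p. their squares sum to $\tilde O(|\Pi_Vv|^2)$. Apply Theorem C.3 once for each possible value of $|A|$.

(iii) Write $a=|A|$, $a'=|A'|$, $h=|A\cap A'|$ and $\zeta=\Pi_{V'}u'$. We first show that, w.o.p., for all $k$,
$$\langle y_k,\zeta\rangle=\mathbf 1\{k\in A'\}\,w'_k+\tilde O\big(\sqrt{a'/d}\big).\tag{B.2}$$
For $k\notin A'$, this is (ii) with $v=y_k$. For $k\in A'$, let $z$ be the projection of $y_k$ onto the span probed for $u'$ before $k$. Then
$$\langle y_k,\zeta\rangle=\langle z,u'\rangle+\sqrt{1-|z|^2}\,w'_k,$$
and (ii), at that earlier stage, bounds both $|z|$ and $|\langle z,u'\rangle|$ by $\tilde O(\sqrt{a'/d})$.

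In the same way, $e_k-y_k\in V$ has norm $\tilde O(\sqrt{a/d})$ for $k\in A$. By (B.1) and (B.2), $|\Pi_V\zeta|^2\lesssim h+aa'/d$. Consequently,
$$\langle\Pi_Vu,\zeta\rangle=\sum_{k\in A}w_k\langle e_k,\zeta\rangle=\sum_{k\in A\cap A'}w_kw'_k+\tilde O\Big(a\sqrt{\frac{a'}d}+\sqrt{\frac{a^3}d}\sqrt{h+\frac{aa'}d}\Big).$$
Add each product $w_kw'_k$ at the moment its second factor is revealed. These increments are conditionally symmetric and of size $\tilde O(1)$. Theorem C.3, applied for each value of $h$, bounds their sum by $\tilde O(\sqrt h)$ w.o.p. Squaring and using $a^3\lesssim d$ finishes the proof. ∎

**Lemma B.5 (approximate tower property).** Let $T$ be a discrete random variable that equals a $\mathcal G$-measurable variable $\hat T$ w.o.p. If $Y$ is polynomially bounded, then $\mathbb E[Y\mid T]-\mathbb E[\mathbb E[Y\mid\mathcal G]\mid T]$ has negligible $L^1$ norm. In particular, it is negligible w.o.p.

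*Proof.* Let $R=Y-\mathbb E[Y\mid\mathcal G]$, and let $g(T)$ be the sign of $\mathbb E[R\mid T]$. Since $\mathbb E[Rg(\hat T)]=0$,
$$\mathbb E\big|\mathbb E[R\mid T]\big|=\mathbb E\big[R\,(g(T)-g(\hat T))\big]\le4\|Y\|_\infty P(T\ne\hat T).$$
The last claim follows from Markov's inequality. ∎

## C EXTERNAL STATEMENTS

**Theorem C.1 (spherical caps; Ball, 1997, Lemma 2.2).** If $Y\sim f_m$, then $P(Y\ge y)\le e^{-y^2/2}$ for all $y\ge0$.

We also use the explicit formula $f_m(z)\propto(1-z^2/m)_+^{(m-3)/2}$. With Stirling's formula, it gives $f_m(z)=\varphi(z)\exp(O((1+z^4)/m))$ for $z^2\le m/2$.

**Theorem C.2 (Gaussian singular values; Davidson and Szarek, 2001, Theorem II.13).** Let an $m\times n$ matrix with $n\le m$ have independent standard normal entries. For $y\ge0$, with probability at least $1-2e^{-y^2/2}$, all its singular values lie in $[\sqrt m-\sqrt n-y,\ \sqrt m+\sqrt n+y]$.

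**Theorem C.3 (conditionally symmetric sums; de la Peña, 1999, Section 6).** Let $\xi_1,\xi_2,\dots$ be adapted, with each $\xi_l$ symmetric given the past. Then, for $y,v>0$,
$$P\Big(\exists n:\ \Big|\sum_{l\le n}\xi_l\Big|\ge y\ \text{ and }\ \sum_{l\le n}\xi_l^2\le v\Big)\le2e^{-y^2/(2v)}.$$
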